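# Tight Bounds for Mapping Tree Workloads in a Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of mapping a tree-shaped workload into an undirected $n$-vertex network, with unsplittable routing, so as to minimize node and edge congestion. For trees of depth $d$, Bansal, Lee, Nagarajan and Zafer gave an $O(d^2\log(nd))$-approximation in time $n^{O(d)}$. We show how far this ratio can be improved.

For $2\log^* n\le d\le\log^{1-\epsilon}n$, the best ratio achievable in quasi-polynomial time is $\Theta(d\log n)$, unless NP has randomized quasi-polynomial algorithms. For polynomial-size trees of unrestricted depth, the ratio $O(\log^2n/\log\log n)$ is achievable in quasi-polynomial time. No ratio of smaller order is, unless NP has randomized subexponential algorithms. For each fixed $d\ge3$, the problem is NP-hard to approximate within $\Omega(\log n/\log^{(d-1)}n)$ and can be approximated within $O(\log n/\log^{(d+1)}n)$, where $\log^{(j)}$ is the $j$-fold iterated logarithm.

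The lower bounds hold with unit node demands, unit node capacities and no placement restrictions. They hold unconditionally as integrality gaps for the Sherali-Adams type relaxation of Bansal et al.

## 1 Introduction

A cloud provider operates a network of servers and links, called the *substrate*. A customer submits a *workload*, which is a graph of communicating processes. The provider chooses a server for every process and a path for every communicating pair, and tries not to overload any server or link. Bansal, Lee, Nagarajan and Zafer [5] formalized this as the GraphMap problem. They reduced its offline and online versions to a problem about one workload, called SingleMap.

Their main algorithm handles trees of depth $d$. It solves an LP with *conditional congestion constraints* and rounds it level by level, exceeding capacities by a factor $O(d^2\log(nd))$. There are two reasons to hope for much better. First, the substrate is undirected, and the hardness known for undirected routing [1] is exponentially weaker than for directed routing [8]. Second, no process is tied to a location, so an algorithm can move processes away from a hot spot.

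We show that neither feature helps much. One factor of $d$ can be saved. Apart from an iterated logarithm at very small depths, the remaining factors $d$ and $\log n$ are both necessary, and they multiply.

### 1.1 Model

The substrate is a simple undirected graph $G=(V,E)$ on $n\ge2$ vertices, with capacities on vertices and edges. We call vertices and edges *elements*. A workload is a graph $H=(W,F)$ with demands on its vertices (the *processes*) and on its edges.

A *mapping* places each process on a vertex of $G$ and routes each workload edge on a single path between the images of its ends. Several processes may share a vertex. The congestion of an element is its total demand divided by its capacity. The congestion of the mapping is the maximum over all elements, and $\mathsf{Opt}$ is its least possible value. A *depth-$d$ tree* is a rooted tree of depth at most $d$.

**Single workload mapping.** In SingleMap, each element also has a cost per unit of load. A $(\rho_1,\rho_2)$ bicriteria algorithm finds a mapping of congestion at most $\rho_2$ whose cost is at most $\rho_1$ times that of the cheapest mapping of congestion at most one.

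**Many workloads.** In GraphMap, several workloads share the substrate and their loads add up. In the online version, each arrives at an integer time, announces an integer duration of at most a given bound $D$, and must be mapped at once.

### 1.2 Our Results and Techniques

One function describes both the upper and the lower bounds. Define
$$\lambda_0(x)=x,\qquad \lambda_{j+1}(x)=\ln\bigl(1+\lambda_j(x)\bigr),\qquad \Lambda_d(n)=\frac{\ln n}{\lambda_d(\ln n)}.$$
The inequalities $2x/(2+x)\le\ln(1+x)\le x/\sqrt{1+x}$ give
$$\frac1{\ln(1+x)}-\frac1x\le\frac12\quad(x>0),\qquad\qquad \frac1{\ln(1+x)}-\frac1x\ge\frac13\quad(0<x\le3).\tag{1}$$
The sequence $\lambda_j(\ln n)$ first drops below $3$ after $\log^*n\pm O(1)$ steps. Consequently:

- $\Lambda_d(n)\le1+\frac d2\ln n$ for all $d$.
- $\Lambda_d(n)=\Theta(\log n/\log^{(d+1)}n)$ for fixed $d$.
- For $d\ge\log^*n$, each of $\Lambda_{d-4}(n),\dots,\Lambda_d(n)$ is $\Theta\bigl((d-\log^*n+1)\log n\bigr)$.

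Our main result is the following reduction, proved in Sections 2 and 3.

**Theorem 1.1** *There are a constant $\gamma>0$ and a deterministic algorithm with the following property. The input is a 3-CNF formula $\varphi$ of size $N\ge2$ and integers $d\ge3$, $n\ge2$ with $d\log(N\log n)\le\gamma\log n$. In time $n^{O(1)}$, the algorithm outputs a connected $n$-vertex substrate and one depth-$d$ tree workload with at most $n$ processes, such that:*

- *all node demands and node capacities equal one;*
- *if $\varphi$ is satisfiable then $\mathsf{Opt}=1$;*
- *if $\varphi$ is unsatisfiable then $\mathsf{Opt}\ge\gamma\,\Lambda_{d-2}(n)$.*

*Edge demands and capacities are integers written in binary. For $d\ge5$ they can be made at most $n$, with $\Lambda_{d-4}$ in place of $\Lambda_{d-2}$.*

In Section 4 we show that the LP of [5] attains nearly the same function.

**Theorem 1.2** *For depth-$d$ trees, $d\ge1$, there are a randomized $(2,O(\Lambda_d(n)))$ bicriteria algorithm for SingleMap, an $O(d\log n)$-approximation for offline GraphMap, and an $O(d\log(nD))$-competitive algorithm for online GraphMap. Their expected running times are $n^{O(d)}$ times a polynomial in the input size (and in $D$, online). For trees of any depth with $n^{O(1)}$ processes, there is a randomized quasi-polynomial $(2,O(\log^2n/\log\log n))$ bicriteria algorithm for SingleMap.*

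**Corollary 1.3** *Consider approximating $\mathsf{Opt}$ for one tree workload with $n^{O(1)}$ processes.*

*(a) For each fixed $d\ge3$, the problem on depth-$d$ trees is NP-hard to approximate within $\Omega(\log n/\log^{(d-1)}n)$. The ratio $O(\log n/\log^{(d+1)}n)$ is achievable in randomized polynomial time.*

*(b) Fix $\epsilon>0$, and let $d=d(n)$ be efficiently computable with $\log^*n\le d\le\log^{1-\epsilon}n$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$, the best ratio for depth-$d$ trees in randomized quasi-polynomial time is $\Theta((d-\log^*n+1)\log n)$.*

*(c) For unrestricted depth, the ratio $O(\log^2n/\log\log n)$ is achievable in randomized quasi-polynomial time. No ratio $o(\log^2n/\log\log n)$ is, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^\delta})$.*

The lower bounds apply to GraphMap, and to $\rho_2$ in SingleMap for every $\rho_1$ (take all costs zero). So when $d\ge2\log^*n$ in case (b), the ratio $\Theta(d\log n)$ is also optimal for offline GraphMap, and for quasi-polynomial online algorithms with $D=n^{O(1)}$. For constant depth, a gap of two levels of iteration remains.

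The LP itself obeys the lower bound with no complexity assumption (Section 5).

**Theorem 1.4** *If $d\ge3$ and $d\log(2\log n)\le\gamma\log n$, there is an $n$-vertex instance with a depth-$d$ tree for which the LP of [5] is feasible but $\mathsf{Opt}\ge\gamma\Lambda_{d-2}(n)$.*

**Techniques.** Under level-by-level rounding, the load on an element behaves like a critical branching process. Among $n$ such processes, the largest grows in two phases. It climbs to about $\log n$ within $\log^*n$ generations, and then grows quadratically with the generation number, ending at about $d\log n$. In Section 2 we force this trajectory on every solution of an abstract game, using only polynomially many explicit tests. Perfect hashing drives the first phase, and a small family of sign patterns drives the second.

In Section 3 we realize any such game in an undirected network using capacities alone. Two groups of leaves, whose edge weights vary in opposite directions, confine each process to its intended locations even when capacities are greatly exceeded. Shared resources are reached through many thin links, which carry a large volume but are useless to the other workload edges.

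### 1.3 Related Work

GraphMap is a form of virtual network embedding. Rost and Schmid [21] prove hardness for directed substrates, allowing node capacities to be exceeded by a factor below 2, or edge capacities by the factor inherited from directed routing [8]. To control placement they use node and edge capacities that vary in opposite directions. Our pins are a relative of that idea which tolerates large congestion. Dutta et al. [10] prove $n^{1-\epsilon}$ hardness for tree workloads when node capacities may not be exceeded at all. For the model of [5], which is undirected and relaxes both kinds of capacity, we know of no earlier lower bound of order even $\log n/\log\log n$.

The game in Section 2 is a min-max path problem in a series-parallel graph. Kasperski and Zieliński [16] proved almost logarithmic hardness for that problem, and Li, Xu and Zhang [17] gave a log-squared approximation. The closest work to ours is by Carlson, Makarychev and Mosenzon [7], who prove $\tilde\Omega(\log^2n)$ hardness for min-max path by taking tensor powers of a hypergraph label cover gadget. Such recursive compositions go back to Halperin and Krauthgamer [15]. Our game is a composition of the same kind. What Section 2 adds is the explicit two-phase family of tests, which loses only a constant factor at each number of rounds and gives NP-hardness for constantly many rounds. The multi-prover systems that we use follow Feige [11].

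The upper bounds use known methods, and we include them to show that the lower bounds are tight. Guo et al. [14] analyze recursive rounding through moment generating functions; see also [4, 17]. The corresponding moments, the higher-order Bell numbers, appear in [7, 18]. Saving a factor $\log\log n$ by a shallower decomposition follows [12, 13]. The online algorithm uses the exponential potential of [2, 3, 5].

## 2 Hardness of a Load Game

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. An *$h$-round game* has nonempty finite sets $Q_j$ of questions and $A_j$ of answers, for $j\in[h]$. Its *histories* are
$$X_0=\{\emptyset\},\qquad X_j=X_{j-1}\times Q_j\times A_j.$$
It also has a nonempty set $S$ of *tests*, with a subset $R_s\subseteq X_h$ for each $s\in S$. Its *size* is $|X_h|\cdot|S|$.

A *strategy* $\tau$ gives an assignment $\tau_x:Q_j\to A_j$ for every $j$ and every $x\in X_{j-1}$. The empty history is *reached*, and $(x,q,a)$ is reached if $x$ is reached and $a=\tau_x(q)$. The *load* of a test $s$ is the number of reached histories in $R_s$. The *value* of the game is the minimum over strategies of the maximum load.

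In this section we prove the following.

**Theorem 2.1** *Given a 3-CNF formula $\varphi$ of size $N\ge2$ and integers $h\ge1$, $B\ge2$ with $h\log(NB)\le B$, one can construct in deterministic time $2^{O(B)}$ an $h$-round game of size $2^{O(B)}$. Its value is $1$ if $\varphi$ is satisfiable, and at least $B/(100\lambda_h(B))$ otherwise.*

### 2.1 Prover Systems and Colorings

A *label cover* instance is a bipartite multigraph in which each edge $e$ carries a possibly partial map $\psi_e$ from left labels to right labels. A labeling satisfies $e$ if $\psi_e$ sends the label of its left end to the label of its right end. We use the following theorem of Dinur and Steurer [9, Corollary 1.4], which builds on [19].

> For every constant $c$, there is a polynomial-time reduction from 3-CNF formulas of size $N$ to label cover, with polynomial-size alphabets, such that all edges can be satisfied if the formula is satisfiable, and at most a $(\log N)^{-c}$ fraction can be satisfied otherwise.

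A *$k$-prover system* consists of questions $Q$, answers $A$, symbols $\Sigma$ and challenges $\Omega$. Each challenge $\omega$ specifies $k$ distinct questions $q_{\omega,i}$ and $k$ maps $\psi_{\omega,i}:A\to\Sigma$. On challenge $\omega$, an assignment $a:Q\to A$ *produces* the symbols $\sigma_i=\psi_{\omega,i}(a(q_{\omega,i}))$, $i\in[k]$. It is *unanimous* on $\omega$ if these are all equal, and *scattered* on $\omega$ if they are pairwise distinct.

**Lemma 2.1** *Given $\varphi$ and integers $k\ge1$, $M\ge2$, one can construct in time $\bigl(N\cdot2^{(k^2M)^{1/6}}\bigr)^{O(1)}$ a $k$-prover system with these properties. If $\varphi$ is satisfiable, some assignment is unanimous on all challenges. Otherwise every assignment is scattered on at least a $1-1/M$ fraction of the challenges.*

**Proof:** Pad $\varphi$ to size at least $2^{(2k^2M)^{1/6}}$ and apply the theorem above with $c=6$. We get an instance with edge set $E'$ and soundness $\eta\le1/(2k^2M)$. Let $p$ be the least prime that is at least $\max\{k,|E'|\}$.

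A challenge is a triple $(e,r,r')\in E'\times\mathbb Z_p^2$. Let $v$ be the right end of $e$, and number the edges at $v$ from $0$ to $\Delta-1$. Let $e_i$ be the edge numbered $((r+ir')\bmod p)\bmod\Delta$. The $i$-th question is the pair $(i,\text{left end of }e_i)$, and the answers are left labels. The $i$-th map is $\psi_{e_i}$, extended by a new symbol $\bot_i$ where it is undefined. A labeling that satisfies all edges gives an assignment that is always unanimous.

Now let $\varphi$ be unsatisfiable, and fix an assignment and indices $i\ne i'$. The residues $r+ir'$ and $r+i'r'$ are independent and uniform. So, given $v$, each value of $(e_i,e_{i'})$ has probability at most $(\lceil p/\Delta\rceil/p)^2\le4/\Delta^2$. Let $\nu_{v,i}(\sigma)$ be the fraction of edges at $v$ along which prover $i$'s answer projects to the right label $\sigma$. Then
$$\Pr[\sigma_i=\sigma_{i'}]\ \le\ 4\,\mathbb E_v\sum_\sigma\nu_{v,i}(\sigma)\,\nu_{v,i'}(\sigma)\ \le\ 4\,\mathbb E_v\max_\sigma\nu_{v,i}(\sigma)\ \le\ 4\eta.$$
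The last step holds because the last expectation is the fraction of edges satisfied by prover $i$'s answers together with the best right labels. A union bound over the pairs gives $2k^2\eta\le1/M$. ■

**Lemma 2.2** *Let $U$ be a set with $|U|\ge2$. Each of the following families can be constructed in time polynomial in $|U|$ and the stated size.*

*(a) For $Z,k\ge1$: a family of $2^{O(Z)}k^Z\log|U|$ maps $U\to[k]$, such that every map from at most $Z$ points of $U$ to $[k]$ extends to a member.*

*(b) For $L$ a power of two and $T\ge2L$: a family of $2^L(T\log|U|)^{O(1)}$ maps $U\to\{\pm1\}$, such that for every $w\in\{0,\pm1\}^U$ with support size $z\in[L/2,T]$, some member $\chi$ has $\sum_u\chi(u)w(u)\ge\sqrt{zL/5}$.*

**Proof:** (a) Naor, Schulman and Srinivasan [20] construct, within this time, $2^{O(Z)}\log|U|$ maps $U\to[Z]$ such that each set of at most $Z$ points is mapped injectively by one of them. Compose these with all maps $[Z]\to[k]$.

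(b) Identify $U$ with $\{1,\dots,|U|\}$. The product of the pairwise differences in the support of $w$ is less than $|U|^{T^2}$. So among the first $\lceil T^2\log|U|\rceil$ primes there is one, $p$, modulo which the support points are distinct.

For each of these primes $p$, take a sample space of 4-wise independent uniform maps $(g,\varepsilon):\mathbb Z_p\to[L]\times\{\pm1\}$. Polynomials of degree at most three over a field of characteristic two give such a space of size $(p+L)^{O(1)}$. The family consists of the maps
$$\chi(u)=\varepsilon(u\bmod p)\cdot\delta_{g(u\bmod p)},$$
over all $p$, all $(g,\varepsilon)$ and all $\delta\in\{\pm1\}^L$.

Fix a prime that separates the support, and choose $(g,\varepsilon)$ at random. For $l\in[L]$, let $Y_l$ be the sum of $\varepsilon(u\bmod p)\,w(u)$ over all $u$ with $g(u\bmod p)=l$. Put $\mu=z/L\ge1/2$. Then $\mathbb EY_l^2=\mu$ and $\mathbb EY_l^4\le\mu+3\mu^2\le5\mu^2$. By Hölder's inequality, as in the fourth moment method [6],
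$$\mathbb E|Y_l|\ \ge\ \frac{(\mathbb EY_l^2)^{3/2}}{(\mathbb EY_l^4)^{1/2}}\ \ge\ \sqrt{\mu/5}.$$
Hence some $(g,\varepsilon)$ has $\sum_l|Y_l|\ge\sqrt{zL/5}$. Choose each $\delta_l$ so that $\delta_lY_l=|Y_l|$. ■

### 2.2 The Construction

Write $\lambda_j=\lambda_j(B)$. Let $m$ be the largest $j\le h$ with $\lambda_j\ge1$, and let $t=h-m$. Since $B\ge2$, we have $m\ge1$. Since $\ln(1+x)\le x\ln2$ for $x\ge1$, we have $m=O(\log B)$.

For $0\le j\le m$, put $z_j=2^{j-m}B/\lambda_j$, and let $Z_j$ be the least number in $\{1,2,4,\dots\}$ that is at least $z_j$. Then
$$1=Z_0\le Z_1\le\dots\le Z_m\le2B.$$

Round $j$ uses a $k_j$-prover system $(Q_j,A_j,\Sigma_j,\Omega_j)$ from Lemma 2.1, and a family $\mathcal C_j$ of *colorings* $X_{j-1}\times\Sigma_j\to[k_j]$.

- **Early rounds ($j\le m$).** Take $k_j=Z_j/Z_{j-1}$ and $M=4B$. Take $\mathcal C_j$ from Lemma 2.2(a) with $Z=Z_j$.
- **Late rounds ($j>m$).** Take $k_j=2$ and $M=2$. Take $\mathcal C_j$ from Lemma 2.2(b), where $T=2B^2$ and $L$ is the largest power of two not exceeding $B/t$. (Note that $t\le h\le B$.) Identify the signs $+1,-1$ with the colors $1,2$.

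**Tests.** A test is a sequence $s=(\omega_j,\chi_j)_{j\in[h]}$ with $\omega_j\in\Omega_j$ and $\chi_j\in\mathcal C_j$. The empty history is *alive* for $s$. A history $(x,q,a)\in X_j$ is alive if $x$ is alive and, for some $i\in[k_j]$,
$$q=q_{\omega_j,i}\qquad\text{and}\qquad\chi_j\bigl(x,\psi_{\omega_j,i}(a)\bigr)=i.$$
Let $R_s$ be the set of alive histories in $X_h$.

### 2.3 The Analysis

**Claim 2.1** *The game has size $2^{O(B)}$ and can be built in time $2^{O(B)}$.*

**Proof:** The logarithm of the size of a prover system is $O(\log N+\sqrt B)$ in an early round and $O(\log N)$ in a late round. These sum to $O(h\log N+\sqrt B\log B)=O(B)$. In particular $\log|X_{j-1}\times\Sigma_j|=O(B)$ for all $j$.

In a late round, $\log|\mathcal C_j|\le L+O(\log B)$. These terms sum to $O(B)$.

In an early round, $\log|\mathcal C_j|=O(Z_j(1+\ln k_j)+\log B)$. If $Z_j=1$ then $k_j=1$. Otherwise $Z_j<2z_j$, and so
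$$k_j\le\frac{2z_j}{z_{j-1}}=\frac{4\lambda_{j-1}}{\lambda_j}\le4e^{\lambda_j}.$$
As $\lambda_j\ge1$, this gives $1+\ln k_j\le4\lambda_j$, and hence $Z_j(1+\ln k_j)\le8\cdot2^{j-m}B$. These terms also sum to $O(B)$. The time bound follows from Lemmas 2.1 and 2.2. ■

Given a strategy and a test, call a history *active* if it is reached and alive. Whether a history in $X_j$ is active depends only on the first $j$ components of the test. Suppose $x\in X_{j-1}$ is active and $\tau_x$ produces $\sigma_1,\dots,\sigma_{k_j}$ on $\omega_j$. Then the number of active extensions of $x$ in $X_j$ is
$$\bigl|\{i\in[k_j]:\chi_j(x,\sigma_i)=i\}\bigr|.\tag{2}$$

If $\varphi$ is satisfiable, let every $\tau_x$ be unanimous on all challenges. Then (2) always equals one, so every test has load one. No strategy does better: for any strategy, the colorings can be chosen round by round so that one active history survives, since each family contains a map giving color $1$ to any prescribed point.

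Now let $\varphi$ be unsatisfiable and fix any strategy. We choose a test of large load, one round at a time.

**Claim 2.2** *The first $m$ components of the test can be chosen so that $X_j$ has at least $Z_j$ active histories for each $j\le m$.*

**Proof:** This holds for $j=0$. For the inductive step, select $Z_{j-1}\le2B$ active histories in $X_{j-1}$. Each of their assignments fails to be scattered on at most a $1/(4B)$ fraction of the challenges. So all of them are scattered on some $\omega_j$. The resulting $k_jZ_{j-1}=Z_j$ points $(x,\sigma_i)$ are distinct. By Lemma 2.2(a), some $\chi_j$ gives each such point its index $i$ as its color. By (2), each selected history then has $k_j$ active extensions. ■

If $t=0$ we are done, since $Z_m\ge B/\lambda_h$. Otherwise $\lambda_{m+1}<1$, so $\lambda_m<e-1$ and $Z_m\ge B/2$.

**Claim 2.3** *Let $t\ge1$ and $\zeta_i=\sqrt{B/2}+i\sqrt L/10$. The remaining components can be chosen so that $X_{m+i}$ has at least $\zeta_i^2$ active histories for each $0\le i\le t$.*

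**Proof:** The case $i=0$ was just shown. For the step from $i$ to $i+1$, note that $\zeta_i^2\le B+t^2L/50\le B+B^2/50\le B^2$. Select $Z=\lceil\zeta_i^2\rceil\le B^2$ active histories in $X_{m+i}$. By averaging, there is a challenge on which at least $Z/2$ of their assignments are scattered. Use this challenge in the next round.

For each selected $x$ whose symbols $\sigma_1,\sigma_2$ differ, set $w(x,\sigma_1)=1$ and $w(x,\sigma_2)=-1$. Let $w$ vanish elsewhere. Its support size lies in $[Z,2Z]\subseteq[L/2,T]$.

In terms of signs, (2) equals $1+\frac12\bigl(\chi(x,\sigma_1)-\chi(x,\sigma_2)\bigr)$. By Lemma 2.2(b), there is a coloring $\chi$ for which the number of active extensions of the selected histories is
$$Z+\frac12\sum_u\chi(u)w(u)\ \ge\ \zeta_i^2+\zeta_i\sqrt{L/20}\ \ge\ \Bigl(\zeta_i+\frac{\sqrt L}{10}\Bigr)^2.$$
The last inequality uses $\sqrt L\le\sqrt2\,\zeta_i$ and $\frac15+\frac{\sqrt2}{100}<\frac1{\sqrt{20}}$. ■

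By (1), $1/\lambda_h\le1/\lambda_m+t/2\le1+t/2$. Since $L\ge B/(2t)$, the chosen test has load at least
$$\zeta_t^2\ \ge\ \frac B2+\frac{tB}{200}\ \ge\ \frac B{100}\Bigl(1+\frac t2\Bigr)\ \ge\ \frac B{100\lambda_h}.$$
This proves Theorem 2.1.

## 3 From Games to Tree Workloads

We now show that every game can be expressed by capacities in an undirected network. The *weight* of an edge means its demand in the workload and its capacity in the substrate.

**Theorem 3.1** *Given an $h$-round game of size $\Gamma$ and an integer $K\ge2$, one can construct in time $(\Gamma K^h)^{O(1)}$ a connected substrate and a depth-$(h+2)$ tree, with unit node demands and capacities, such that:*

*(i) a strategy of maximum load $Z$ yields a mapping of congestion $\max\{1,Z\}$;*

*(ii) a mapping of congestion $C\le K/2$ yields a strategy of maximum load at most $3C$.*

*If depth $h+4$ is allowed, all edge weights can be made integers of value at most $K^{O(h+\log\log(\Gamma+2))}$.*

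### 3.1 The Construction

**Skeleton.** Add a round $h+1$ with question set $Q_{h+1}=S$ and a single possible answer. We write its histories as $(x,s)$. Let $G_0$ be the tree of all histories with at most $h+1$ rounds. Let $H_0$ be the tree of all question sequences $(q_1,\dots,q_j)$ with $j\le h+1$. In both trees, an edge between levels $j-1$ and $j$ has weight $K^j$.

A level-$j$ vertex whose last question is $q$ has *type* $(j,q)$. The two roots share a type of their own. Types serve only to describe the construction, and they are not constraints of the instance.

**Pins.** Number the types $1,\dots,\kappa$, and let $w$ be the largest weight used so far. To every vertex of type $i$, in both trees, attach:

- $K$ leaves, the *heavy pins*, by edges of weight $wK^{\kappa+i}$;
- $K^2$ leaves, the *light pins*, by edges of weight $wK^{\kappa+1-i}$.

Every heavy pin edge outweighs every light pin edge, and every light pin edge outweighs every earlier edge. Call the resulting substrate tree $G_1$.

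**Pools.** Let $P=K^{h+1}|V(G_1)|$. In the workload, attach $P$ *pool leaves* to each level-$(h+1)$ process of $H_0$. In the substrate, for each test $s$ with $R_s\neq\emptyset$, add a *shared pool* of $P$ vertices, each joined to every $(x,s)$ with $x\in R_s$. Give each $(x,s)$ with $x\notin R_s$ a *private pool* of $P$ new neighbors. All edges added in this step have weight one.

The workload has depth $h+2$. Each weight has $O((h+\kappa)\log K)$ bits, and $\kappa\le(h+2)\Gamma$, so the time bound holds.

### 3.2 The Analysis

For part (i), place each question sequence on the reached history with those questions. This embeds $H_0$ in $G_0$ and preserves types and weights, so it extends to the pins. Send the pool leaves of a process placed at $(x,s)$ bijectively to the pool adjacent to $(x,s)$. Every workload edge then uses one substrate edge of the same weight, and no edge is used twice. The number of processes on a vertex of the shared pool of $s$ equals the load of $s$. Every other vertex holds at most one process. This proves (i).

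For part (ii), fix a mapping of congestion $C\le K/2$. All weights are powers of $K$, and $C<K$. So *a workload edge is routed only over substrate edges of at least its own weight.*

**Claim 3.1** *Every process of type $i$ is placed on a vertex of type $i$.*

**Proof:** Let the process $p$ have type $i$ and be placed at $y$. Its $K$ heavy pins cannot all be at $y$. So $y$ is incident to an edge of weight at least $wK^{\kappa+i}$. Hence there is a vertex $v$ of some type $i'\ge i$ such that $y$ is $v$ or a heavy pin of $v$.

Suppose $i'>i$. Consider the $K+1$ vertices consisting of $v$ and its heavy pins. Every edge leaving this set has weight less than $wK^{\kappa+1-i}$. So all $K^2$ light pins of $p$ are placed in the set. But it holds at most $C(K+1)<K^2$ processes. Therefore $i'=i$.

Suppose $y$ is a heavy pin of $v$. Fewer than $C$ heavy pins of $p$ are at $y$, because $p$ itself is there. At most $C$ of them are reached through the only edge at $y$. This gives $K<2C$, a contradiction. So $y=v$. ■

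**Claim 3.2** *There is a strategy for which the images of the processes of $H_0$ are exactly the reached histories.*

**Proof:** By Claim 3.1, the root is placed on the root. Suppose $(q_1,\dots,q_{j-1})$ is placed on a history $x$ with these questions, and consider its child $(q_1,\dots,q_j)$. The edge between them has weight $K^j$. Its path can use neither the edge above $x$ nor an edge of weight one. So the child is placed in the subtree of $x$ in $G_1$. By Claim 3.1, it is placed at $(x,q_j,a)$ for some answer $a$. Set $\tau_x(q_j)=a$.

A history determines its question sequence, so no value is set twice. Define the remaining values of $\tau$ arbitrarily. ■

**Claim 3.3** *Under this strategy, every test has load at most $3C$.*

**Proof:** Let $s$ have load $Z>0$. Let $Y$ consist of the shared pool of $s$ and the subtrees in $G_1$ of all vertices $(x,s)$ with $x\in R_s$. Then $|Y|\le2P$. The only edges leaving $Y$ join some $(x,s)$ to its parent $x$, and their total capacity is at most $|X_h|K^{h+1}\le P$.

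The set $Y$ contains $Z$ level-$(h+1)$ processes of $H_0$, which have $ZP$ pool leaves. At most $2PC$ of these leaves are placed in $Y$. Each of the others sends one unit of traffic out of $Y$, so there are at most $PC$ of them. Hence $Z\le3C$. ■

**Small weights.** The weights are large only because there are many types. The following step, performed before adding the pins, reduces their number.

Give the $\kappa$ current types distinct names of $r=\lceil\log\kappa\rceil$ bits. To each current vertex of both trees attach $r$ leaves, called *tags*. Their edges have weight $K$ times the largest current weight. The $i$-th tag gets the new type $(i,b)$, where $b$ is the $i$-th bit in the name of its parent's type. All previous vertices get one common new type. There are now at most $2r+1$ types.

A mapping of congestion below $K$ that preserves the new types also preserves the old ones. Indeed, a previous process $p$ is placed on a previous vertex $v$. The tag edges of $p$ cannot use previous edges or edges of weight one. So the tags of $p$ are placed on tags of $v$ with the same types, and the two names agree.

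Perform this step twice, then add pins and pools as before. The depth becomes $h+4$ and the number of types becomes $O(1+\log\log\kappa)$, which gives the stated bound on the weights. Claim 3.1 holds for the final types, and hence for the original ones. The embedding in (i) extends to the tags, and the proofs of Claims 3.2 and 3.3 are unchanged. This proves Theorem 3.1.

### 3.3 Proofs of the Hardness Results

**Proof:** (Theorem 1.1) Let $h=d-2$, or $h=d-4$ for the version with small weights. Apply Theorem 2.1, and then Theorem 3.1 with $K=B^2$. When $h\log(NB)\le B$, both graphs have at most $e^{c_0B}$ vertices for an absolute constant $c_0\ge1$. In the second version the weights are $2^{O(h\log B+\log^2B)}$, so we may assume that they obey the same bound.

Take $B=\lfloor(\ln n)/c_0\rfloor$. For small enough $\gamma$, the hypothesis of the theorem gives $B\ge\max\{2,(\ln n)/(2c_0)\}$ and $h\log(NB)\le B$. Pad the substrate to $n$ vertices by attaching leaves to its root with edges of weight one. This affects none of the arguments above.

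If $\varphi$ is satisfiable then $\mathsf{Opt}=1$. Otherwise,
$$\mathsf{Opt}\ \ge\ \min\Bigl\{\frac K2,\ \frac B{300\lambda_h(B)}\Bigr\}\ =\ \frac B{300\lambda_h(B)}\ \ge\ \frac{\Lambda_h(n)}{600c_0}.$$
The equality uses $B/\lambda_h(B)\le1+hB/2\le B^2$. The last step uses $B\le\ln n$ and the monotonicity of $\lambda_h$. ■

**Proof:** (Corollary 1.3, lower bounds) In each case we apply Theorem 1.1 to a formula of large size $N$.

For (a), take $n=N^c$ with $c$ a large constant depending on $d$.

For (b), take $\log n=\lceil(\log N)^{2/\epsilon}\rceil$. Then $d\log(N\log n)=O(\log^{1-\epsilon/2}n)$, so the theorem applies. Time quasi-polynomial in $n$ is also quasi-polynomial in $N$.

For (c), suppose an algorithm has ratio $o(\log^2n/\log\log n)$ and time $2^{O(\log^an)}$, with $a\ge1$. Fix $\delta>0$ and take
$$\log n=\lceil N^\delta\rceil,\qquad d=\Bigl\lfloor\frac{\gamma\log n}{(1+1/\delta)\log\log n}\Bigr\rfloor.$$
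The gap is $\Omega_\delta(\log^2n/\log\log n)$, so the algorithm decides 3-SAT in time $2^{O(N^{a\delta})}$. This holds for every $\delta>0$. ■

## 4 Matching Upper Bounds

In this section we prove Theorem 1.2. The upper bounds in Corollary 1.3 follow by scaling the capacities by a guess of $\mathsf{Opt}$. We state the LP of [5] in a form that also covers deep trees.

### 4.1 The LP Relaxation and Its Rounding

**Notation.** A *layout* of $H$ is a rooted tree whose nodes, called *bags*, are disjoint and possibly empty sets covering $W$. Every workload edge must join a bag to itself or to an ancestor. A bag *owns* its processes, and the edges from them to the same bag or an ancestor.

A *state* $\xi$ of a bag places all processes of that bag and its ancestors, each on a vertex whose capacity is at least its demand. Write $\xi'\succeq\xi$ if $\xi'$ is a state of the same bag or of a descendant, and $\xi'$ extends $\xi$.

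**Variables.** Each state has a variable $y(\xi)\ge0$. For each edge owned by its bag, of demand $b$ say, the state also has a flow of $b\cdot y(\xi)$ units between the images of the two ends. This flow uses only edges of capacity at least $b$. Let $\ell_e(\xi)$ be the congestion put on element $e$ by these flows and by the bag's processes, the latter weighted by $y(\xi)$.

**Constraints.** For every state $\xi$, every child $\beta$ of its bag and every element $e$, we require
$$\sum_{\xi_0\text{ state of the root}}y(\xi_0)=1,\qquad\qquad\sum_{\xi'\text{ state of }\beta,\ \xi'\succeq\xi}y(\xi')=y(\xi),\tag{3}$$
$$\sum_{\xi'\succeq\xi}\ell_e(\xi')\le y(\xi).\tag{4}$$
The objective is $\sum_e\alpha_e\sum_\xi\ell_e(\xi)$, for given costs $\alpha_e\ge0$ per unit of congestion. Every mapping of congestion at most one gives a feasible solution. When the layout is $H$ itself, with singleton bags, this is the LP of [5], and (4) are its conditional congestion constraints.

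**Rounding.** As in [5], choose the root state according to $y$. Given the state $\xi$ of a bag, each child independently chooses a state $\xi'\succeq\xi$ with probability $y(\xi')/y(\xi)$. Each owned edge independently chooses a path from a path decomposition of its flow, discarding cycles. Let $Y_e$ be the resulting congestion of $e$. Then $\mathbb E[Y_e]\le\sum_\xi\ell_e(\xi)\le1$.

### 4.2 The Analysis

Let $f(\theta)=e^\theta-1$. Its $j$-fold iterate $f^j$ is the inverse of $\lambda_j$.

**Lemma 4.1** *Suppose the layout has depth at most $d$, and each leaf bag owns at most one process and one edge. Then for every element $e$ and every $\theta\ge0$,*
$$\mathbb E\bigl[\exp(\theta Y_e)\bigr]\ \le\ 1+f^{d+1}(\theta)\,\mathbb E[Y_e].$$

**Proof:** By convexity, a random variable $X\in[0,1]$ satisfies
$$\mathbb E[\exp(\theta X)]\le1+f(\theta)\,\mathbb E[X].\tag{5}$$
Let $\beta$ be a bag of height $j$, and let $Y^\beta$ be the part of $Y_e$ due to $\beta$ and its descendants. We show by induction on $j$ that, conditioned on any state of the parent of $\beta$,
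$$\mathbb E[\exp(\theta Y^\beta)]\le1+f^{j+1}(\theta)\,\mathbb E[Y^\beta].$$
For the root there is no conditioning, so this implies the lemma.

If $j=0$, then $Y^\beta\in[0,1]$ and (5) applies. If $j\ge1$, condition further on the state $\xi$ of $\beta$. By (4), $\mu(\xi):=\mathbb E[Y^\beta\mid\xi]\le1$. Now $Y^\beta$ is a sum of independent terms: one in $[0,1]$ for each owned process or edge, and one for each child bag. By (5) and induction, each term $X$ satisfies
$$\mathbb E[\exp(\theta X)\mid\xi]\ \le\ 1+f^j(\theta)\,\mathbb E[X\mid\xi]\ \le\ \exp\bigl(f^j(\theta)\,\mathbb E[X\mid\xi]\bigr).$$
Multiplying gives $\mathbb E[\exp(\theta Y^\beta)\mid\xi]\le\exp(f^j(\theta)\mu(\xi))$. Finally, apply (5) to $X=\mu(\xi)$, with $f^j(\theta)$ in place of $\theta$. ■

**Depth-$d$ trees.** Use $H$ as its own layout and take $\theta=\lambda_d(\ln n)$. Then $f^{d+1}(\theta)=n-1$, so $\mathbb E[\exp(\theta Y_e)]\le n$ and $\Pr[Y_e>6\Lambda_d(n)]\le n^{-5}$. There are at most $n^2$ elements. The cost is at most twice the LP value with probability at least $1/2$. So an expected constant number of trials gives a $(2,6\Lambda_d(n))$ solution.

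**Arbitrary trees.** A tree on $m$ vertices has a set of at most $r$ vertices whose removal leaves components of size at most $m/r$. To find it, repeatedly select a lowest vertex whose current subtree has more than $m/r$ vertices, and discard that subtree.

Take $r=\lceil\log n\rceil+1$, make this set the root bag, and recurse on the components. Add an empty bag below each leaf. For $|W|=n^{O(1)}$, this layout has depth $d'=O(\log n/\log\log n)$, and the LP has size $n^{O(rd')}$. The preceding argument gives congestion $6\Lambda_{d'}(n)=O(\log^2n/\log\log n)$.

### 4.3 Offline and Online Algorithms

Assume first that the optimal congestion is at most one. Group the workloads by the interval $[jD,(j+1)D)$ in which they arrive, and treat each group separately. A group occupies at most $2D$ time steps, and at most two groups are present at any time.

Take $\theta=\lambda_{d+1}(1/4)$, so that $1/\theta=O(d)$ by (1). Let $c(e,t)$ be the congestion that the group has so far put on $e$ at time $t$. Define
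$$\Psi=\sum_{e,t}\exp(\theta\,c(e,t)),$$
where $t$ ranges over the group's $2D$ time steps. Its initial value is $\Psi_0\le2Dn^2$.

When a workload arrives, let $\alpha_e$ be the sum of $\exp(\theta\,c(e,t))$ over its lifetime. Solve the LP with these costs, and let $\mathsf{lp}$ be its value. Rounding increases $\Psi$ by $\sum_e\alpha_e(\exp(\theta Y_e)-1)$. This quantity is nonnegative, and by Lemma 4.1 its expectation is at most $\mathsf{lp}/4$. Repeat the rounding until the increase is at most $\mathsf{lp}/2$, and use that mapping.

The optimal solution's mapping of each workload is feasible for that workload's LP. These mappings together put congestion at most one on each pair $(e,t)$, and the terms of $\Psi$ only grow. So at any moment, the values $\mathsf{lp}$ seen so far sum to at most $\Psi$. Hence $\Psi\le\Psi_0+\Psi/2$, and
$$c(e,t)\le\frac{\ln(4Dn^2)}\theta=O(d\log(nD)).$$

When the optimum is unknown, scale the capacities by a guess, starting from a lower bound. If an LP is infeasible, or $\Psi$ would exceed $2\Psi_0$, the guess is too small. In that case double it and continue with fresh potentials. The congestions of the phases form a geometric series, so only a constant factor is lost. The offline problem is the case where all workloads arrive together and $D=1$. This proves Theorem 1.2.

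## 5 Integrality Gap

Here we prove Theorem 1.4. In the construction of Section 2, replace each system from Lemma 2.1 by the following one. For a prime $p\in[k^2M,2k^2M]$, let
$$Q=[k],\qquad A=\Sigma=\Omega=\mathbb Z_p,\qquad q_{\omega,i}=i,\qquad\psi_{\omega,i}(a)=a+i\omega.$$
Under any assignment, two given provers produce equal symbols on exactly one challenge. So every assignment is scattered on at least a $1-1/M$ fraction of the challenges. The size bound of Lemma 2.1 holds with $N=2$. The proof of Theorem 1.1 therefore gives an instance with $\mathsf{Opt}\ge\gamma\Lambda_{d-2}(n)$.

To obtain an LP solution, choose all answers $\tau_x(q)$ independently and uniformly, and form the mapping of Theorem 3.1(i). Let $y(\xi)$ be the probability that this mapping extends $\xi$. Route each flow on the single edge that the mapping uses. Then (3) holds.

Constraint (4) asks for the following. Conditioned on the placement of a process and its ancestors, its subtree and the edge above it must put expected congestion at most one on each element. Only vertices of shared pools can ever have congestion above one. So fix a vertex in the shared pool of a test $s$.

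Suppose the process belongs to $H_0$, has level at most $h$, and is placed at the history $x$. We must bound the expected number of reached histories in $R_s$ that extend $x$. If $x$ is not alive, there are none. Otherwise, the answers from $x$ onward are independent of the conditioning, and each produced symbol is uniform. By (2), the expected number of active one-round extensions of any active history $x'$ in this subtree is
$$\sum_{i}\Pr_{\sigma}\bigl[\chi(x',\sigma)=i\bigr]=1.$$
So the expected load is exactly one.

The subtree of any other process puts at most one process on the pool vertex. Hence (4) holds, which proves Theorem 1.4.

## 6 Concluding Remarks

For tree workloads of depth between $\log^*n$ and $\log^{1-\epsilon}n$, the relaxation and rounding of [5] are optimal up to a constant factor among quasi-polynomial algorithms, under the assumption of Corollary 1.3(b). We end with one consequence and two limitations.

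- A game defines a series-parallel graph. A final history is an edge. A shorter history is the series composition, over questions, of the parallel composition, over answers, of its extensions. Strategies correspond to paths and tests to 0/1 cost functions. So, under the assumption of Corollary 1.3(c), Theorem 2.1 also rules out a quasi-polynomial $o(\log^2n/\log\log n)$-approximation for min-max path in series-parallel graphs with at most $n$ edges and $n$ cost functions.
- For constant $d$, we place the threshold only between $\Lambda_{d-2}$ and $\Lambda_d$. The reduction spends two levels on tests and pools, and it says nothing about depth two. We do not know whether an algorithm can save these two levels.
- Section 3 relies on unsplittable routing and on edge demands of very different sizes. It gives no lower bound for splittable routing or for uniform edge demands.
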